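# SHARP BOUNDS ON THE ENDOGENOUS SOCIAL EFFECT WHEN THE NETWORK IS UNKNOWN AND THE ERRORS ARE INDEPENDENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the panel model of Gautier (2015), where $N$ agents interact over $T$ periods through an unobserved, directed, nonnegative and row-normalized network. The confidence sets available for this model rely on sparsity and can be infinite. We determine how short a confidence set for the endogenous effect $\beta$ can be when neither sparsity nor relevant instruments are assumed. Suppose that $0\le\beta<1$ and that the errors are independent across agents with a common unknown variance. Then, on every network, the multiplier $1/(1-\beta)$ is identified up to a factor $4/\pi$, and $\beta$ up to an interval of length about $0.0343$. With unrestricted variances the constants are $\sqrt2$ and about $0.0571$. Observationally equivalent Gaussian models show that none of the four constants can be lowered uniformly in $N$. Finite-sample confidence sets attain the two lengths in the limit when $T/N\to\infty$ for Gaussian errors, or $T/N^2\to\infty$ for errors of bounded kurtosis.

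*Keywords:* Peer effects, unknown networks, variance restrictions, partial identification, confidence sets, trace norm.

## 1. Introduction

The outcomes of $N\ge2$ agents are observed at dates $t=1,\dots,T$, with $T\geq 2$, and solve

$$y_t=\alpha+\beta Wy_t+\gamma Vz_t+\eta z_t+X_t\theta+(\delta^Tv_t)\mathbf 1+\epsilon_t, \tag{1.1}$$

$$W,V\in\mathcal W_N\text{ have the same zeros},\qquad |\beta|<1. \tag{1.2}$$

Here $\mathcal W_N$ is the set of nonnegative $N\times N$ matrices with zero diagonal and unit row sums. The vector $\alpha$ contains arbitrary fixed effects, $z_t$ is a covariate, $X_t$ is an $N\times p$ matrix of controls, and $v_t$ contains $q$ functions of time. The matrices $W$ and $V$ are unknown. The array of errors is independent of the covariates and satisfies

$$\epsilon_{i,t}\text{ are independent, identically distributed over }t,\quad \mathbb E[\epsilon_{i,t}]=0,\quad \mathbb E[\epsilon_{i,t}^2]=\sigma_i^2\in(0,\infty). \tag{1.3}$$

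We call the model *homoskedastic* if all $\sigma_i$ are equal, and *heteroskedastic* if they are unrestricted.

The homoskedastic model with identically distributed errors is that of Gautier (2015), under his restrictions (1.5)–(1.7). We add the usual stability condition $|\beta|<1$, and we take each agent's controls to be independent of all the errors. His confidence sets use instrumental variables and an upper bound on the number of links. They can be infinite, which he presents as the cost of robustness to identification.

For the endogenous effect this cost can be avoided. Independence of the errors across agents, which Gautier uses to calibrate a bootstrap, nearly identifies $\beta$. For $\beta\ge0$, the worst cases over all $N$ and all networks are as follows.

| Model | Supremum of the ratio of two observationally equivalent multipliers | Supremum of the diameter of the identified set for $\beta$ | Least favorable network |
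|---|---|---|---|
| Homoskedastic | $4/\pi$ | $w_{\rm hom}\approx0.0343$ | long directed cycle |
| Heteroskedastic | $\sqrt2$ | $w_{\rm het}\approx0.0571$ | perturbation of a deep tree |

The upper bounds use only the variance matrix of the reduced-form errors. The lower bounds are pairs of Gaussian models, with $\theta=0$, that generate the same distribution of the data for every $T$. They therefore apply to every procedure.

Sparsity helps little in the worst case. With at most two peers per agent, $\beta=3/5$ cannot be told apart from $\beta=5/8$. Density helps more. In the homoskedastic model with $\beta\geq0$, if every agent has $d$ equally weighted peers, the identified set has diameter at most $\beta^2/d$, and the econometrician does not need to know $d$. We also show that the sign of $\beta$ is identified. For homoskedastic errors and $\beta<0$, the sharp factor is $4/3$.

Variance restrictions have a long history when the groups or the network are known (see Glaeser, Sacerdote and Scheinkman (1996), Graham (2008) and Rose (2017)). The closest work with an unknown network is Bhattacharjee and Jensen-Butler (2013). They observe that the variance matrix determines the weights only up to an orthogonal transformation, and obtain identification by imposing symmetry. Beenstock and Felsenstein (2012) use the same moments under other restrictions. We leave the orthogonal transformation free and compute how far it can move $\beta$. For equal error variances, Peters and Bühlmann (2014) identify acyclic graphs, and Drton, Hollering and Wu (2023) give conditions for generic identification of some cyclic ones.

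Other articles identify an unknown network from the covariates. Rose (2018) uses sparsity and rank conditions, or a covariate without exogenous effects. De Paula, Rasul and Souza (2025) assume that $V=W$, that $\eta\beta+\gamma\neq0$ and that the diagonal of $W^2$ is not constant. Lewbel, Qu and Tang (2023) observe many small networks. These results give point identification on part of the parameter space and allow correlated errors. Boot and Juodis (2026) test for the absence of peer effects without restricting the network. We know of no earlier sharp bound on the size of $\beta$ that holds on every directed network.

The first upper bound is an extremal problem for the trace norm of $I-\beta W$. When $\beta=1$ and each agent has one peer, this norm is the Laplacian-energy-like invariant of Liu and Liu (2008). Stevanović and Ilić (2009) showed that the cycle maximizes it among unicyclic graphs. Our proof is different and covers $\beta<1$. One of its steps is the classical diamagnetic comparison between a matrix with phases and the same matrix without them. The constructions also use standard facts on square roots of M-matrices, which we prove where needed. All proofs are in the appendix.

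## 2. Identification from instruments alone

The moment conditions in Gautier (2015) may say almost nothing about $\beta$, even on a sparse network. The following example is a version of the reflection problem of Manski (1993).

Split the population into groups of three, with $W=V=(\mathbf 1\mathbf 1^T-I)/2$ in each group, $\theta=0$ and $\beta\gamma\ne0$. Since $W^2=(I+W)/2$, for every $b\in(-1,1)$ there are $\eta_b,\gamma_b$, affine in $b$, such that
$$(I-bW)(I-\beta W)^{-1}(\eta I+\gamma W)=\eta_bI+\gamma_bW .$$
Up to fixed effects and time effects, the residual computed from $(b,\eta_b,\gamma_b)$ is $(I-bW)(I-\beta W)^{-1}\epsilon_t$. It is independent of the covariates and of past errors. Thus every $b$ satisfies the moment conditions with two peers per agent. The matrices $bW$ and $\gamma_bW$ have the same zeros except for at most two values of $b$.

These residuals are, however, correlated across agents when $b\neq\beta$. The rest of the paper uses this information.

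## 3. Notations

We write $|A|_*$ for the sum of the singular values of $A$, $|A|_F$ for its Frobenius norm and $\mathrm{dg}(A)$ for the vector of its diagonal entries. A *Z-matrix* is a square matrix with nonpositive off-diagonal entries. Two models are *equivalent* if they generate the same distribution of the outcomes and covariates.

Let $\Sigma=\mathrm{diag}(\sigma_i^2)$ and
$$K=(I-\beta W)^T\Sigma^{-1}(I-\beta W).$$
The variance of $y_2-y_1$ given the covariates is $2K^{-1}$. Equivalent models therefore have the same $K$.

Denote by $\lambda\le\mu\le\nu$ the geometric, arithmetic and quadratic means of the eigenvalues of $(NK/\mathbf 1^TK\mathbf 1)^{1/2}$:
$$\lambda=\frac{\sqrt N\,(\det K)^{1/(2N)}}{\sqrt{\mathbf 1^TK\mathbf 1}},\qquad \mu=\frac{\operatorname{tr}K^{1/2}}{\sqrt{N\,\mathbf 1^TK\mathbf 1}},\qquad \nu=\sqrt{\frac{\operatorname{tr}K}{\mathbf 1^TK\mathbf 1}} .$$
All three are identified. The concentration of the network is measured by
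$$h=\frac{\sum_i\sigma_i^{-2}\sum_jW_{ij}^2}{\sum_i\sigma_i^{-2}}\in(0,1].$$
It equals $1/d$ when each agent has $d$ equally weighted peers.

**Lemma 3.1.** *Under (1.1)–(1.3),*
$$(1-\beta)^2\nu^2=1+\beta^2h. \tag{3.1}$$
*In particular, $\beta$ has the sign of $\nu-1$.*

Write $\sqrt{1-x}=\sum_{k\ge0}c_kx^k$. Then $c_0=1$, and for $k\geq1$ the numbers $a_k=-c_k$ are positive and sum to one. Define
$$\phi(b)=\frac1{2\pi}\int_0^{2\pi}|1-be^{\mathrm i\omega}|\,d\omega=\sum_{k\ge0}c_k^2b^{2k},\qquad \phi_n(b)=\frac1n\sum_{k=1}^n|1-be^{2\pi\mathrm ik/n}| .$$
The function $\phi$ increases on $[0,1]$ from $1$ to $4/\pi$, and $\phi_n\to\phi$ as $n\to\infty$. Finally, set
$$w_{\rm hom}=\max_{0\le b\le1}(1-b)\Big(1-\frac1{\phi(b)}\Big),\qquad w_{\rm het}=\max_{0\le b\le1}(1-b)\Big(1-\frac1{\sqrt{1+b^2}}\Big).$$
Numerically, these maxima are $0.0343$ and $0.0571$ to four decimals. They are reached near $b=0.65$ and $b=0.61$.

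## 4. Homoskedastic errors

In this section, identified sets are taken within the homoskedastic model.

### 4.1. Bounds on every network.

**Theorem 4.1.** *In the homoskedastic model with $0\le\beta<1$, for every $N$ and $W\in\mathcal W_N$,*

(i) $\ 1\le(1-\beta)\mu\le\phi(\beta)$;

(ii) $\ 1-1/\lambda\le\beta\le1-1/\mu$, *and* $1/\lambda-1/\mu\le\beta^2h$.

*Consequently, if $\beta\le\beta'$ are the endogenous effects of two equivalent models, then*
$$\frac{1-\beta}{1-\beta'}\le\phi(\beta)<\frac4\pi . \tag{4.1}$$
*The identified set for $\beta$ has diameter at most $\min\{w_{\rm hom},\beta^2h\}$.*

When $W$ is symmetric, $\beta=1-1/\mu$. The theorem shows that wrongly imposing symmetry can only overstate a nonnegative endogenous effect, and by at most $w_{\rm hom}$.

### 4.2. The bounds cannot be improved.

**Theorem 4.2.** *Let $n\ge3$ divide $N$, and let $W=V$ be a disjoint union of directed cycles of length $n$. Assume that the errors are Gaussian and homoskedastic, and that $0<\beta<1$, $\theta=0$, $\eta\ne0$ and $-\gamma/\eta\in[\beta,1]$. Then, for every $T\ge 2$ and every distribution of the covariates, the identified set for the endogenous effect is exactly*
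$$\Big[\beta,\ 1-\frac{1-\beta}{\phi_n(\beta)}\Big].$$
*Each of its points is attained by a Gaussian model in which every agent has at most $n-1$ peers.*

Letting $n\to\infty$ shows that (4.1) is sharp for every $\beta\in(0,1)$. Hence $4/\pi$ and $w_{\rm hom}$ are sharp too.

The example does not rely on irrelevant instruments. If $-\gamma/\eta>\beta$, then $\eta\beta+\gamma\ne0$ and $I,W,W^2$ are linearly independent. By Bramoullé, Djebbari and Fortin (2009), the covariates would identify $\beta$ if $W$ were known.

For $n=3$ and $\beta=3/5$ one has $\phi_3(\beta)=16/15$, and the identified set is $[3/5,5/8]$. Restricting every agent to two peers thus leaves a worst-case diameter of at least $0.025$.

### 4.3. Negative effects.

When $\beta<0$, triangles replace long cycles as the extremal networks.

**Proposition 4.1.** *In the homoskedastic model with $-1<\beta<0$, for every $N$ and $W\in\mathcal W_N$,*
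$$1\le(1-\beta)\mu\le\phi_3(\beta)=\frac{1-\beta+2\sqrt{1+\beta+\beta^2}}3<\frac43 .$$
*If 3 divides $N$, there are two equivalent Gaussian homoskedastic models with endogenous effects $\beta$ and $1-(1-\beta)/\phi_3(\beta)$.*

The gap between these two values tends to $1/2$ as $\beta\to-1$. The short intervals of Theorem 4.1 are therefore specific to nonnegative effects.

## 5. Heteroskedastic errors

Unrestricted variances add $N-1$ unknown parameters but widen the bounds only slightly.

**Theorem 5.1.** (i) *In the heteroskedastic model with $0\le\beta<1$, for every $N$ and $W\in\mathcal W_N$,*
$$1\le(1-\beta)\nu\le\sqrt{1+\beta^2}.$$
*Equivalent multipliers differ by a factor less than $\sqrt2$, and the identified set for $\beta$ has diameter at most $w_{\rm het}$.*

(ii) *For every $\beta\in(0,1)$, there is a sequence of pairs of equivalent Gaussian heteroskedastic models whose endogenous effects converge to*
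$$\beta\qquad\text{and}\qquad1-\frac{1-\beta}{\sqrt{1+\beta^2}} .$$
*Hence $\sqrt2$ and $w_{\rm het}$ are sharp.*

Part (i) follows directly from (3.1), and the work lies in part (ii). It requires one distribution with two representations, one having $h$ near 1 and the other $h$ near 0. Theorem 4.1 shows that this is impossible with a common variance.

We use a deep tree. In the first representation each agent follows its parent. In the second, each agent follows its children and other diffuse averages. Along the sequence, $N$ and the ratio of the largest to the smallest variance diverge. Unlike in Theorem 4.2, the instruments are irrelevant in these examples.

## 6. Confidence sets

### 6.1. Construction.

Given a positive definite matrix $\widehat K$, define $\widehat\lambda,\widehat\mu,\widehat\nu$ as in Section 3. For $r\in(0,1)$, let $\varrho=(1+r)/(1-r)$ and
$$\mathcal C_{\rm hom}=\big\{b\in[0,1):\ \varrho^{-1}\le(1-b)\widehat\mu\le\varrho\,\phi(b),\ \ (1-b)\widehat\lambda\le\varrho\big\},$$
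$$\mathcal C_{\rm het}=\big\{b\in[0,1):\ \varrho^{-1}\le(1-b)\widehat\nu\le\varrho\sqrt{1+b^2}\big\}.$$
Both sets are intervals, and they require only one eigendecomposition of $\widehat K$. Let $\mathcal G$ be the event that the ratio of the largest to the smallest eigenvalue of $K^{-1}\widehat K$ is at most $\varrho^2$.

**Proposition 6.1.** *For every $\widehat K$, the lengths of $\mathcal C_{\rm hom}$ and $\mathcal C_{\rm het}$ are at most $w_{\rm hom}+4r$ and $w_{\rm het}+4r$. If $\beta\ge0$, then $\beta\in\mathcal C_{\rm het}$ on $\mathcal G$. If the model is also homoskedastic, then on $\mathcal G$ one has $\beta\in\mathcal C_{\rm hom}$, and $\mathcal C_{\rm hom}$ has length at most $\beta^2h+8r$.*

Let $Y$ be the $T\times N$ matrix of outcomes. Let $M$ be the projection on the orthogonal complement of the constant and of the time series of all entries of $z_t$, $X_t$ and $v_t$. Its rank satisfies $m\ge T-1-N(p+1)-q$. Take $\widehat K=m(Y^TMY)^{-1}$, and let the sets be empty if this inverse does not exist.

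**Theorem 6.1.** *Let $\tau\in(0,1)$, and choose*
$$r=\frac{\sqrt N+\sqrt{2\log(2/\tau)}}{\sqrt m}\ \text{ if the errors are Gaussian},\qquad r=\sqrt{\frac{N(N+k_4)}{\tau m}}\ \text{ if }\mathbb E[\epsilon_{i,t}^4]\le k_4\sigma_i^4\text{ for all }i .$$
*If $r<1$, then $\mathcal G$ has probability at least $1-\tau$ given the covariates, for every network and all values of the parameters.*

Fix $p$, $q$ and $\tau\in(0,1/2)$. Consider confidence sets with coverage $1-\tau$ in every Gaussian homoskedastic model with $\beta\ge0$. Let $\ell_{\rm hom}(N,T)$ be the infimum of the numbers $\ell$ such that one of these sets always has diameter at most $\ell$. Define $\ell_{\rm het}(N,T)$ in the same way for heteroskedastic models.

**Corollary 6.1.** *If $N\to\infty$ and $T/N\to\infty$, then $\ell_{\rm hom}(N,T)\to w_{\rm hom}$. Moreover, $\sup_N\lim_{T\to\infty}\ell_{\rm het}(N,T)=w_{\rm het}$.*

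### 6.2. Discussion.

Theorem 6.1 needs $T$ to be larger than a multiple of $N$, whereas Gautier (2015) allows $N$ to exceed $T$. We do not determine the smallest $T$ for which the optimal lengths are attainable. Proposition 6.1, however, accepts any estimator of $K$. When $K$ is sparse and well conditioned, one can use an estimator designed for short panels, such as the linear program of Cai, Liu and Luo (2011). Sparsity then serves only to estimate $K$.

Proposition 6.1 also measures the effect of correlated errors. If the variance matrix of $\epsilon_t$ has condition number at most $\varrho^2$, the inverse of the reduced-form variance can play the role of $\widehat K$. The population interval $\mathcal C_{\rm hom}$ then remains valid for $\beta\geq0$. Unrestricted common shocks are not covered, and we give no bound for $\gamma$.

The lower bounds concern uniform inference. They do not preclude point identification of particular models, for instance through a control with $\theta\ne0$ (Rose (2018)) or through non-Gaussian errors (Lacerda et al. (2008)).

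## 7. Appendix

**Proof of Lemma 3.1.** Since $W\mathbf 1=\mathbf 1$, one has $\mathbf 1^TK\mathbf 1=(1-\beta)^2\sum_i\sigma_i^{-2}$. Since $W_{ii}=0$, one has $\operatorname{tr}K=\sum_i\sigma_i^{-2}(1+\beta^2\sum_jW_{ij}^2)$. This gives (3.1). Finally, $1+\beta^2h$ exceeds $(1-\beta)^2$ when $\beta>0$, equals it when $\beta=0$, and is smaller when $\beta<0$. $\square$

**Proof of Theorem 4.1.** Under homoskedasticity,
$$(1-\beta)\mu=\frac{|I-\beta W|_*}N,\qquad(1-\beta)\lambda=|\det(I-\beta W)|^{1/N}. \tag{7.1}$$
The lower bound in (i) follows from $|I-\beta W|_*\ge\operatorname{tr}(I-\beta W)=N$.

For the upper bound, the trace norm is convex, so it suffices to consider an extreme point of $\mathcal W_N$. Each row $i$ of such a matrix has a single nonzero entry, equal to 1, in a column $f(i)\ne i$. In this case $W^TW$ is diagonal, and $|W^k|_F^2=N$ for every $k\ge0$.

For complex $b$ with $|b|<1$, the matrix $\sum_kc_kb^kW^k$ is a square root of $I-bW$. The inequality $|AA'|_*\le|A|_F|A'|_F$ gives
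$$|I-bW|_*\le\Big|\sum_{k\ge0}c_kb^kW^k\Big|_F^2 . \tag{7.2}$$
Take $b=\beta e^{\mathrm i\omega}$ and average over $\omega$. Parseval's identity yields
$$\frac1{2\pi}\int_0^{2\pi}|I-\beta e^{\mathrm i\omega}W|_*\,d\omega\le\sum_{k\ge0}c_k^2\beta^{2k}|W^k|_F^2=N\phi(\beta). \tag{7.3}$$

It remains to show that the integrand is smallest at $\omega=0$. It equals $\operatorname{tr}K_\omega^{1/2}$, where
$$K_\omega=I+\beta^2W^TW-\beta(e^{\mathrm i\omega}W+e^{-\mathrm i\omega}W^T)$$
is Hermitian and positive definite. Choose $s$ larger than every eigenvalue of every $K_\omega$, and set $Z_\omega=I-K_\omega/s$. Because $W^TW$ is diagonal and $W$ has zero diagonal, $|(Z_\omega)_{ij}|\le(Z_0)_{ij}$ for all $i,j$. Hence $\operatorname{tr}Z_\omega^k\le\operatorname{tr}Z_0^k$ for every $k$, and
$$\operatorname{tr}K_\omega^{1/2}=\sqrt s\Big(N-\sum_{k\ge1}a_k\operatorname{tr}Z_\omega^k\Big)\ge\operatorname{tr}K_0^{1/2}.$$
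Together with (7.3), this proves (i).

Let us prove (ii), for a general $W\in\mathcal W_N$. Since $\operatorname{tr}W=0$,
$$\log\det(I-\beta W)=-\sum_{k\ge2}\frac{\beta^k}k\operatorname{tr}W^k .$$
The eigenvalues of $W$ have modulus at most one, and the sum of their squared moduli is at most $|W|_F^2=Nh$. Thus $0\le\operatorname{tr}W^k\le Nh$ for $k\ge2$. By (7.1) and the concavity of $x\mapsto x^h$,
$$1\le\frac1{(1-\beta)\lambda}\le\Big(\frac{e^{-\beta}}{1-\beta}\Big)^h\le1+h\Big(\frac{e^{-\beta}}{1-\beta}-1\Big).$$
This gives $1-1/\lambda\le\beta$ and $1/\lambda\le1-\beta+\beta^2h/2$. Moreover, $\mu\le\nu$ and (3.1) give $1/\mu\ge(1-\beta)(1-\beta^2h/2)$. Subtracting proves (ii).

By Lemma 3.1, every equivalent model has a nonnegative endogenous effect, so (i) and (ii) apply to it. If $\beta\le\beta'$, then $1\le(1-\beta')\mu$ and $(1-\beta)\mu\le\phi(\beta)$. This gives (4.1), and hence $\beta'-\beta\le(1-\beta)(1-1/\phi(\beta))\le w_{\rm hom}$. The bound $\beta^2h$ on the diameter follows from (ii). $\square$

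**Proof of Theorem 4.2.** Here $W^T=W^{-1}$. For $s\in[0,1/2]$, define by binomial series
$$Q_s=(I-\beta W^T)^s(I-\beta W)^{-s}.$$
The factors commute, so $Q_s$ is orthogonal. Also $Q_s\mathbf 1=\mathbf 1$, and $Q_s$ is block diagonal with identical circulant blocks.

We claim that, for $s\in(0,1/2]$ and $g\in[\beta,1]$, all off-diagonal entries of $Q_s(I-gW)$ within a block are strictly negative. Write
$$(1-\beta x)^s=1-\sum_{k\ge1}p_kx^k,$$
$$(1-gx)(1-\beta x)^{-s}=(1-\beta x)^{1-s}-(g-\beta)x(1-\beta x)^{-s}=1-\sum_{k\ge1}q_kx^k .$$
The binomial formula shows that $(p_k)$ and $(q_k)$ are positive and strictly decreasing. Setting $x=1$ shows that each has sum at most one. In the Laurent series
$$\Big(1-\sum_jp_jx^{-j}\Big)\Big(1-\sum_jq_jx^j\Big),$$
the coefficients of $x^k$ and $x^{-k}$, for $k\ge1$, are
$$-q_k+\sum_jp_jq_{k+j}<0\qquad\text{and}\qquad-p_k+\sum_jq_jp_{k+j}<0 .$$
Substituting $W$ for $x$ proves the claim.

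Let $d_s$ be the common diagonal entry of $Q_s(I-\beta W)$. The row sums of this matrix are $1-\beta$, so $d_s>1-\beta$. Apply the claim with $g=\beta$ and with $g=-\gamma/\eta$. This yields
$$Q_s(I-\beta W)=d_s(I-\beta_sW_s),\qquad Q_s(\eta I+\gamma W)=d_s(\eta_sI+\gamma_sV_s),$$
where $\beta_s=1-(1-\beta)/d_s\in(0,1)$ and $\gamma_s\neq0$. The matrices $W_s,V_s\in\mathcal W_N$ are both supported exactly on the off-diagonal entries of the blocks.

Now multiply (1.1) by $Q_s/d_s$. The same data satisfy a model with parameters $(\beta_s,W_s,\gamma_s,V_s,\eta_s)$, fixed effects $Q_s\alpha/d_s$, time coefficient $\delta/d_s$ and errors $Q_s\epsilon_t/d_s$. These errors are again i.i.d. Gaussian, so the new model is equivalent to the original one.

One has $d_0=1$ and
$$Q_{1/2}(I-\beta W)=\big((I-\beta W)^T(I-\beta W)\big)^{1/2},$$
so that $d_{1/2}=\phi_n(\beta)$. By continuity, every point of the stated interval is attained.

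Conversely, let $\beta'$ be the effect in an equivalent homoskedastic model. The original model has $h=1$, so (3.1) gives
$$\frac{1+\beta^2}{(1-\beta)^2}=\nu^2\le\frac{1+\beta'^2}{(1-\beta')^2}.$$
The right-hand side is strictly increasing in $\beta'\in(-1,1)$, hence $\beta'\ge\beta$. Finally, $\mu=\phi_n(\beta)/(1-\beta)$, and Theorem 4.1 gives $\beta'\le1-1/\mu$. $\square$

**Proof of Proposition 4.1.** Put $b=-\beta$. The lower bound and the reduction to a map $f$ are as in the proof of Theorem 4.1. The trace norm is additive over the connected components of the graph of $f$. Each component contains exactly one cycle, say of length $\ell\ge2$.

If $\ell$ is even, the component is bipartite. A diagonal matrix of signs then conjugates $W$ to $-W$, and Theorem 4.1(i) bounds the trace norm by $\phi(b)$ per vertex.

Let $\ell$ be odd. We use (7.2) and bound each row of $\sum_kc_k\beta^kW^k$. Suppose that $i$ is at distance $t$ from the cycle. For $k<k'$, one has $f^k(i)=f^{k'}(i)$ if and only if $k\ge t$ and $\ell$ divides $k'-k$. The squared norm of row $i$ is therefore
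$$\phi(b)+2\sum_{k\ge t}\sum_{j\ge1}(-1)^jc_kc_{k+j\ell}\,b^{2k+j\ell}. \tag{7.4}$$
The ratio $a_{k+1}/a_k=(2k-1)/(2k+2)$ is less than one and increasing. For $k\ge1$, the inner sum in (7.4) is thus alternating, with decreasing terms and a negative first term. Hence (7.4) is at most $\phi(b)$ when $t\ge1$.

When $t=0$, (7.4) equals $\phi(b)+2U_\ell$, where
$$U_\ell=\sum_{j\ge1}(-1)^{j-1}u_{j\ell},\qquad u_j=a_jb^j\Big(1-\sum_{k\ge1}a_kb^{2k}\frac{a_{k+j}}{a_j}\Big).$$
The factor in parentheses is positive and decreasing in $j$. So $(u_j)$ is positive and decreasing, and
$$u_5+u_6\le\frac{a_5+a_6}{a_3}\,u_3=\frac{49}{64}u_3 .$$
For $\ell\ge5$, it follows that $U_\ell\le u_5\le u_3-u_6\le U_3$. Also $U_3\ge0$.

Every component therefore has trace norm at most $\phi(b)+2U_3$ per vertex. For a triangle, $W$ is normal and (7.2) is an equality, so $\phi(b)+2U_3=\phi_3(\beta)$. The function $\phi_3$ is convex, with $\phi_3(0)=1$ and $\phi_3(-1)=4/3$. This proves the inequalities.

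For the example, take disjoint directed triangles. On each of them, with $s=\sqrt{1+\beta+\beta^2}<1-\beta$,
$$\big((I-\beta W)^T(I-\beta W)\big)^{1/2}=sI+\frac{1-\beta-s}3\mathbf 1\mathbf 1^T=\phi_3(\beta)(I-\beta'W').$$
Here $W'=(\mathbf 1\mathbf 1^T-I)/2$ and $\beta'=1-(1-\beta)/\phi_3(\beta)\in(\beta,0)$. With $\sigma'=\sigma/\phi_3(\beta)$, the two models have the same $K$. In each, take Gaussian errors, $\eta=1$, $\alpha=0$, $\theta=0$, $\delta=0$, and an exogenous effect matrix opposite to the endogenous effect matrix. Then $y_t-z_t$ is i.i.d. $\mathcal N(0,K^{-1})$ in both models. $\square$

**Proof of Theorem 5.1.** Part (i) follows from (3.1) and $0<h\le1$. Its consequences are obtained as for Theorem 4.1.

For (ii), fix $\beta\in(0,1)$ and put $\kappa=\sqrt{1+\beta^2}$. Constants $C$ and those in $O(\cdot)$ depend only on $\beta$. For each large integer $L$, we construct two Z-matrices $G,G'$ with positive diagonals such that
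$$G^TG=G'^TG',\qquad G\mathbf 1=(1-b)\,\mathrm{dg}(G),\qquad G'\mathbf 1=(1-b')\,\mathrm{dg}(G'), \tag{7.5}$$
where $b\to\beta$ and $1-b'\to(1-\beta)/\kappa$ as $L\to\infty$.

This is enough. Indeed, $G=\Sigma^{-1/2}(I-bW)$ with $\sigma_i=1/G_{ii}$ and $W\in\mathcal W_N$, and similarly for $G'$. The two models have the same $K$, and they can be completed into equivalent models as at the end of the previous proof.

*Step 1: two factorizations on a tree.* Consider a rooted tree with levels $l=0,\dots,L$, where level $l$ has $n_l=L^{L-l}$ vertices. Each vertex of level $l\ge1$ has $L$ children in level $l-1$. Let $N=\sum_ln_l$.

For $y\in\mathbb R^N$, let $u_l$ be its restriction to level $l$, multiplied by $n_l^{-1/2}$. Let $e_l$ be the unit vector $u_l$ obtained for $y=\mathbf 1$. Let $P_l$ be the $n_l\times n_{l+1}$ matrix with entry $L^{-1/2}$ at each (child, parent) pair and zeros elsewhere. Then
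$$P_l^TP_l=I,\qquad P_le_{l+1}=e_l,\qquad P_l^Te_l=e_{l+1}.$$

Define $S_L=I$ and
$$S_l=\kappa^2I-\beta^2P_lS_{l+1}^{-1}P_l^T\quad(0<l<L),\qquad S_0=I-\beta^2P_0S_1^{-1}P_0^T .$$
By downward induction, $I\preceq S_l\preceq\kappa^2I$ and $S_le_l=e_l$ for $l\ge1$. Also $(1-\beta^2)I\preceq S_0\preceq I$ and $S_0e_0=(1-\beta^2)e_0$.

The same induction shows that each $S_l$ is a Z-matrix. Indeed, if $S_l$ is a Z-matrix, then $I-S_l/2$ is entrywise nonnegative with norm less than one. The binomial series then show that $S_l^{-1}$ and $S_l^{-1/2}$ are nonnegative, and that $S_l^{1/2}$ is a Z-matrix.

Define two $N\times N$ Z-matrices, level by level:
$$(Fy)_l=u_l-\beta P_lu_{l+1}\quad(l<L),\qquad(Fy)_L=\sqrt{1-\beta^2}\,u_L,$$
$$(F'y)_l=S_l^{1/2}u_l-\beta S_l^{-1/2}P_{l-1}^Tu_{l-1}\quad(l\ge1),\qquad(F'y)_0=S_0^{1/2}u_0 .$$
Expanding the squares shows that $|Fy|^2$ and $|F'y|^2$ both equal
$$|u_0|^2+|u_L|^2+\kappa^2\sum_{0<l<L}|u_l|^2-2\beta\sum_{l<L}u_l^TP_lu_{l+1}.$$
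Write $K_0=F^TF=F'^TF'$, $\kappa_F=1$ and $\kappa_{F'}=\kappa$. Each $A\in\{F,F'\}$ has the following four properties.

(a) On level $l$, $A\mathbf 1=r_le_l$. Here $r_l=1-\beta$ for $0<l<L$, and $\{r_0,r_L\}=\{1-\beta,\sqrt{1-\beta^2}\}$. In particular, $r_l\ge1-\beta$.

(b) On level $l$, $\mathrm{dg}(A)=s_le_l$ with $\sqrt{1-\beta^2}\le s_l\le\kappa_A$. For $0<l<L$, one has $s_l\ge(1-1/L)\kappa_A$.

(c) For $j$ in level $l$, $0\le(K_0\mathbf 1)_j\le1/n_l$.

(d) Suppose that $x$ is supported on level $l$ and $|x_i|\le n_l^{-1/2}$. For $j$ in level $l'$, one has $|(A^Tx)_j|\le4/n_{l'}$ if $|l'-l|\le1$, and $(A^Tx)_j=0$ otherwise.

Property (a), and (b) for $F$, are immediate. For $F'$, the diagonal of $S_l^{1/2}$ is constant by the symmetry of the tree, so $s_l=\operatorname{tr}S_l^{1/2}/n_l$. For $0<l<L$, the eigenvalue $\kappa^2$ of $S_l$ has multiplicity at least $n_l-n_{l+1}$. This gives (b).

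For (c), $n_l(K_0\mathbf 1)_j$ equals $1-\beta$ on levels $0$ and $L$, and $(1-\beta)^2$ on the other levels.

For (d), extend $e_l$ by zeros. The entrywise absolute value of $A$ is $2\,\mathrm{diag}(A_{ii})-A$. The vector $A^Te_l$ is supported on the levels $l'$ with $|l'-l|\le1$, where its entries are at most $1/n_{l'}$ in absolute value. Since $2s_l+1\le4$, (d) follows.

*Step 2: equalizing the row sums.* By (a) and (b), $F$ and $F'$ nearly satisfy (7.5), except on the two extreme levels. We correct them by a rotation on the left and a common factor on the right.

Put $\varepsilon=L^{-1/2}$ and
$$R=|A\mathbf 1|=(\mathbf 1^TK_0\mathbf 1)^{1/2}=(1-\beta)\sqrt L\,(1+O(\varepsilon)).$$
Let $\rho=A\mathbf 1/R$ and $\psi=K_0\mathbf 1/R^2$, so that $A^T\rho=R\psi$. Consider the box
$$\mathcal D=\{d\in\mathbb R^N:\ |d_i-A_{ii}|\le\varepsilon A_{ii}\text{ for all }i\}.$$
For $d\in\mathcal D$, set $x=d/|d|$, $c=\rho^Tx\in(0,1]$ and $g=A^T(x-\rho)$.

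By (b), $|d|=\kappa_A\sqrt L\,(1+O(\varepsilon))$. For $i$ in level $l$, (a) and (b) give
$$x_i=\frac{s_l}{\kappa_A}\,\frac{1+O(\varepsilon)}{\sqrt{Ln_l}},\qquad\rho_i=\frac{r_l}{1-\beta}\,\frac{1+O(\varepsilon)}{\sqrt{Ln_l}} .$$
Hence, for every $i$,
$$\rho_i\le Cx_i,\qquad x_i-\rho_i\le C\varepsilon x_i,\qquad Rx_i\le CA_{ii}. \tag{7.6}$$
Moreover, $|x_i-\rho_i|\sqrt{Ln_l}$ is $O(\varepsilon)$ for $0<l<L$, and $O(1)$ for $l\in\{0,L\}$.

Let $\zeta_l=1$ for $l\in\{0,1,L-1,L\}$ and $\zeta_l=\varepsilon$ otherwise. For $j$ in level $l$, (c) and (d) give
$$0\le\psi_j\le\frac C{Ln_l},\qquad\frac{|g_j|}R\le\frac{C\zeta_l}{Ln_l}. \tag{7.7}$$
Define $\xi\in\mathbb R^N$ by $\xi_j=C_0\zeta_l/(Ln_l)$, where $C_0$ is chosen below. This vector does not depend on $A$ or $d$, and $\mathbf 1^T\xi=O(C_0\varepsilon)$.

The matrix
$$O_x=(I-2xx^T)\Big(I-\frac{(\rho+x)(\rho+x)^T}{1+c}\Big)=I-\frac{(\rho+x)(\rho+x)^T}{1+c}+2x\rho^T$$
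is a product of two reflections, and it maps $\rho$ to $x$. Set $G_d=O_xA(I-\mathbf 1\xi^T)$. Then
$$G_d^TG_d=(I-\mathbf 1\xi^T)^TK_0(I-\mathbf 1\xi^T),\qquad G_d\mathbf 1=(1-\mathbf 1^T\xi)\,R\,\frac d{|d|}. \tag{7.8}$$
Using $A^T(\rho+x)=2R\psi+g$, one obtains
$$G_d-A=\frac{2R}{1+c}(cx-\rho)\psi^T-\frac{(\rho+x)g^T}{1+c}-Rx\xi^T . \tag{7.9}$$

By (7.6), entry $(i,j)$ of (7.9) is at most
$$Rx_i\big(C\varepsilon\psi_j+C|g_j|/R-\xi_j\big).$$
By (7.7), we can choose $C_0$, depending only on $\beta$, so that this is nonpositive for both choices of $A$ and every $d\in\mathcal D$. Thus $G_d$ is a Z-matrix.

Equations (7.6), (7.7) and (7.9) also give
$$|(G_d)_{ii}-A_{ii}|\le CRx_i\big(\psi_i+|g_i|/R+\xi_i\big)\le\frac CLA_{ii}.$$
For large $L$, the right-hand side is at most $\varepsilon A_{ii}$. The continuous map $d\mapsto\mathrm{dg}(G_d)$ then sends $\mathcal D$ into itself. By Brouwer's theorem, it has a fixed point.

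Let $G$ and $G'$ be the matrices $G_d$ at such fixed points for $A=F$ and $A=F'$. By (7.8), they satisfy (7.5). The proportionality constants are
$$(1-\mathbf 1^T\xi)\frac R{|d|}=\frac{1-\beta}{\kappa_A}\,(1+O(\varepsilon)),$$
which have the required limits. $\square$

**Proof of Proposition 6.1.** If $b<b'$ both belong to $\mathcal C_{\rm hom}$, then
$$1-b'\ge\frac1{\varrho\widehat\mu}\ge\frac{1-b}{\varrho^2\phi(b)} .$$
Hence $b'-b\le w_{\rm hom}+1-\varrho^{-2}$, and $1-\varrho^{-2}=4r/(1+r)^2\le4r$. The same argument applies to $\mathcal C_{\rm het}$.

On $\mathcal G$, there is $a>0$ such that $aK\preceq\widehat K\preceq a\varrho^2K$. The numerators and denominators of $\lambda,\mu,\nu$ are increasing for this order and homogeneous of degree $1/2$. Thus $\widehat\lambda/\lambda$, $\widehat\mu/\mu$ and $\widehat\nu/\nu$ lie in $[\varrho^{-1},\varrho]$. Coverage follows from Theorems 4.1 and 5.1(i).

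Finally, on $\mathcal G$ every $b\in\mathcal C_{\rm hom}$ satisfies $\varrho^{-2}/\mu\le1-b\le\min\{1,\varrho^2/\lambda\}$. Since $\mu\ge1$, this implies $1/\mu-4r\le1-b\le1/\lambda+4r$. Theorem 4.1(ii) gives the bound $\beta^2h+8r$. $\square$

**Proof of Theorem 6.1.** Condition on the covariates. Let $\Xi$ be the $T\times N$ matrix with entries $\epsilon_{i,t}/\sigma_i$, and let $S=\Xi^TM\Xi/m$. Since $MY=M\Xi\,\Sigma^{1/2}(I-\beta W)^{-T}$, the matrix $K^{-1}\widehat K$ is similar to $S^{-1}$. It suffices to show that, with probability at least $1-\tau$, the eigenvalues of $S$ lie in $[(1-r)^2,(1+r)^2]$.

For Gaussian errors, $mS$ has the law of $Z^TZ$, where $Z$ is an $m\times N$ standard Gaussian matrix. By Davidson and Szarek (2001, Theorem II.13), the singular values of $Z$ are within $\sqrt N+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$. Take $t=\sqrt{2\log(2/\tau)}$.

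Under the kurtosis bound, $\mathbb E[S]=I$ and $\operatorname{Var}(S_{ij})=1/m$ for $i\ne j$. Also
$$\operatorname{Var}(S_{ii})=\frac{2m+(\mathbb E[\Xi_{1i}^4]-3)\sum_tM_{tt}^2}{m^2}\le\frac{k_4+1}m .$$
Hence $\mathbb E|S-I|_F^2\le N(N+k_4)/m$. By Markov's inequality, $|S-I|_F\le r$ with probability at least $1-\tau$. $\square$

**Proof of Corollary 6.1.** The upper bounds follow from Proposition 6.1 and Theorem 6.1. For the lower bounds, take two equivalent models. A set with coverage $1-\tau$ contains both of their endogenous effects with probability at least $1-2\tau>0$. Apply Theorem 4.2 with $n=N$ at a maximizer in the definition of $w_{\rm hom}$. Apply Theorem 5.1(ii) at a maximizer in the definition of $w_{\rm het}$. The limit in $T$ exists because $\ell_{\rm het}(N,T)$ is nonincreasing in $T$. $\square$
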